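# Nonnegative Valued Frequency Modulated Kernels with Multiply Monotone Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

A frequency modulated (FM) kernel behaves as a similarity measure when certain functions $h$ of a graph Laplacian $L$ have nonnegative entries. Oh, Gavves and Welling (2021) state that this holds on every graph if $h$ is nonnegative, strictly decreasing and convex. However, the statement fails on every graph of diameter at least three. In this paper, we determine how many alternating derivatives of $h$ are needed. A classical theorem of Micchelli and Willoughby shows that order $|\mathcal V|-1$ suffices on a graph with vertex set $\mathcal V$. We remove the dependence on the number of vertices. On every weighted graph, order $k$ gives entries at least $-e^{-\Omega(k)}h(0)$. On unweighted graphs of maximum degree $\Delta$, order $O(\mathrm{diam}\cdot\log\Delta)$ gives exact nonnegativity. Both bounds are optimal up to the implied constants. We also characterize the continuous functions that work on all graphs with a given bound on the length of paths, and we find the exact order for products of trees and complete graphs.

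## 1 Introduction

Functions of a graph Laplacian are a standard source of kernels on discrete variables (Kondor and Lafferty, 2002; Smola and Kondor, 2003), and they are used in Bayesian optimization on combinatorial spaces (Oh et al., 2019). Oh et al. (2021) carried them over to mixed variables by letting a distance between continuous variables modulate the graph spectrum. The resulting kernel should decrease as that distance grows. This amounts to the entrywise nonnegativity of $h(L)$, where $h$ is a difference of two modulated spectra.

Their main theorem (Theorem 3.2 there) asserts this nonnegativity for every nonnegative, strictly decreasing and convex $h$. However, the assertion is false already on the path with four vertices. Convexity is the second level in the hierarchy of $k$-monotone functions, whose derivatives alternate in sign up to order $k$. The question is which level a graph requires.

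The best general answer we know is $k=|\mathcal V|-1$, which follows from Micchelli and Willoughby (1979). In combinatorial spaces $|\mathcal V|$ is exponentially large. Completely monotone functions work on every graph, but they do not vanish at high frequencies, so they do not allow the spectrum to be truncated.

In this paper, *(i)* we prove a dimension-free comparison between the truncated kernel $(I-L/m)_+^m$ and the diffusion kernel, which shows that negative entries are exponentially small in the order on every graph, *(ii)* we deduce that order $O(\mathrm{diam}\cdot\log\Delta)$ gives exact nonnegativity, and we show that both bounds are optimal up to constants, and *(iii)* we show that $k$-monotonicity is necessary and sufficient for the graphs whose paths have at most $k$ edges. On bounded degree graphs of logarithmic diameter, the sufficient order thus drops from $|\mathcal V|-1$ to $O(\log|\mathcal V|)$. The constant in *(i)* and *(ii)* is explicit but large, and we have not optimized it. The result in *(iii)* is exact.

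## 2 Preliminaries

### 2.1 Kernels on graphs and frequency modulation

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, connected and undirected, with at least two vertices and positive edge weights. Its unnormalized Laplacian is $L$, its largest weighted degree is $\Delta$, and its smallest edge weight is $w_{\min}$. The spectrum of $L$ lies in $[0,2\Delta]$. Paths do not repeat vertices. Lengths, distances and the diameter count edges and ignore weights. We write $\ell(\mathcal G)$ for the length of a longest path.

For $L=U\Lambda U^T$ we set $h(L)=Uh(\Lambda)U^T$. The diffusion kernel is $p_t(v,v')=[e^{-tL}]_{v,v'}$. Inequalities between matrices or vectors are entrywise, and norms are Euclidean. We write $y_+=\max(y,0)$, and $y_+^0$ is the indicator of $y>0$. For matrices, $(I-sL)_+^m$ always denotes the function $(1-s\lambda)_+^m$ applied to the spectrum.

**Definition 2.1 (Generalized Laplacian).** A generalized Laplacian is a symmetric positive semidefinite matrix $M$ with nonpositive off-diagonal entries. Its edges are the pairs $u\ne u'$ with $w_{u,u'}=-[M]_{u,u'}>0$.

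Normalized and unnormalized Laplacians are examples, and so are their principal submatrices. Since $cI-M\ge0$ for large $c$, we have $e^{-tM}\ge0$ for $t\ge0$.

The FM kernel of Oh et al. (2021) is
$$K((\mathbf c,v),(\mathbf c',v'))=[f(L,\rho)]_{v,v'},\qquad \rho=\|\mathbf c-\mathbf c'\|_\theta .$$
They require three properties.

- **FM-P1** $f$ is positive and decreasing in $\lambda$.
- **FM-P2** For each $\lambda$, $f(\lambda,\|\mathbf c-\mathbf c'\|_\theta)$ is a positive definite kernel.
- **FM-P3** For distances $\rho_1<\rho_2$, the difference $h_{\rho_1,\rho_2}=f(\cdot,\rho_1)-f(\cdot,\rho_2)$ is positive, strictly decreasing and convex.

FM-P2 makes $K$ positive definite (their Theorem 3.1), and nothing below affects that result. The kernel has the *similarity measure behavior* if it is nonincreasing in $\rho$, that is, if $h_{\rho_1,\rho_2}(L)\ge0$ whenever $\rho_1<\rho_2$.

### 2.2 Multiply monotone functions

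**Definition 2.2 ($k$-monotone function).** For an integer $k\ge1$, a function $h:[0,\infty)\to\mathbb R$ is $k$-monotone if its divided differences satisfy $(-1)^rh[x_0,\dots,x_r]\ge0$ for $0\le r\le k$ and all distinct $x_0,\dots,x_r$.

Thus 2-monotone means nonnegative, nonincreasing and convex. The functions $(\tau-\lambda)_+^{k-1}$ are $k$-monotone. So are nonnegative mixtures and products of $k$-monotone functions.

Conversely, for $k\ge2$ a $k$-monotone function has the representation
$$h(\lambda)=\int_{[0,\infty)}(1-s\lambda)_+^{k-1}\,\nu(ds)\tag{1}$$
for $\lambda>0$, with a measure $\nu\ge0$ of mass $h(0+)$ (Williamson, 1956; see Popoviciu, 1944, for the passage from divided differences to derivatives).

We need (1) only on the spectrum of a matrix. On a finite subset of $[0,\infty)$ it holds with total mass $h(0)$, after adding an atom of mass $h(0)-h(0+)$ at a large $s$. On such a set it also holds for $k=1$, by telescoping.

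A function on $(0,\infty)$ is *completely monotone* (CM) if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. The measure is unique. By Bernstein's theorem, these are the functions that are $k$-monotone on $(0,\infty)$ for every $k$ (Widder, 1941). Products, dilations and convergent nonnegative mixtures of CM functions are CM.

## 3 Frequency Modulation Principle of Higher Order

We replace FM-P3 by a property with an order, and we attach to each graph the order that it requires.

- **FM-P3($k$)** For distances $\rho_1<\rho_2$, the function $h_{\rho_1,\rho_2}$ is $k$-monotone.

**Definition 3.1 (Monotonicity order).** The monotonicity order $\kappa(\mathcal G)$ of a weighted graph is the least $k\ge1$ such that $h(L)\ge0$ for every $k$-monotone $h$.

FM-P3($k$) implies the similarity measure behavior as soon as $k\ge\kappa(\mathcal G)$. The order can be read off the diffusion kernel.

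**Lemma 3.1.** For a generalized Laplacian $M$, indices $v,v'$ and $k\ge1$, the following are equivalent.

(a) $[h(M)]_{v,v'}\ge0$ for every $k$-monotone $h$.

(b) $[(\tau I-M)_+^{k-1}]_{v,v'}\ge0$ for every $\tau>0$.

(c) The function $t\mapsto t^{-k}[e^{-tM}]_{v,v'}$ is CM.

*Proof.* By (1), (a) and (b) are equivalent. The identity
$$\int_0^\infty e^{-t\tau}(\tau I-M)_+^{k-1}\,d\tau=(k-1)!\,t^{-k}e^{-tM}$$
shows that (b) implies (c). If (c) holds, uniqueness of Laplace transforms gives (b) for almost every $\tau$. Left continuity in $\tau$ gives it for every $\tau>0$. ∎

### 3.1 Insufficiency of convexity

**Proposition 1.** Let $v,v'$ be at distance $k+1\ge2$, and let $b$ be at least the largest eigenvalue of $L$. Then
$$g(\lambda)=(kb+\lambda)(b-\lambda)_+^k$$
is $k$-monotone and $[g(L)]_{v,v'}=-W<0$. Here $W$ is the sum, over shortest paths from $v$ to $v'$, of the products of the edge weights. In particular, $\kappa(\mathcal G)\ge\mathrm{diam}(\mathcal G)$.

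*Proof.* Integration gives $g(\lambda)=k(k+1)\int_0^b\tau(\tau-\lambda)_+^{k-1}d\tau$, so $g$ is $k$-monotone. On $[0,b]$ it is a polynomial with leading term $(-1)^k\lambda^{k+1}$. Finally, $[L^r]_{v,v'}=0$ for $r\le k$, and $[L^{k+1}]_{v,v'}=(-1)^{k+1}W$. ∎

For example, take the unweighted path with vertices $1,2,3,4$ and
$$h(\lambda)=(8+\lambda)(4-\lambda)_+^2+e^{-\lambda}.$$
This function is positive, strictly decreasing and convex. Yet $h(L)=128I-48L+L^3+e^{-L}$, so
$$[h(L)]_{1,4}=-1+p_1(1,4)<0 .$$
The function $f(\lambda,\rho)=h(\lambda)e^{-\rho^2}$ satisfies FM-P1, FM-P2 and FM-P3, but its kernel between vertices 1 and 4 increases with $\rho$. In the same way, $g+\varepsilon e^{-\lambda}$ with $k=2$ and small $\varepsilon$ contradicts Theorem 3.2 of Oh et al. (2021) on every graph of diameter at least three.

*Remark.* The gap is in Case ii) of their proof. Two quantities, $A^E$ and $A^N$, are moved independently to the ends of their ranges. This can violate the constraint that the off-diagonal entry of $L$ is nonpositive, on which Case i) relies.

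### 3.2 Graphs without long paths

**Theorem 3.2.**

(a) Let $M$ be a generalized Laplacian in which every path from $v$ to $v'$ has at most $k$ edges. Then $[h(M)]_{v,v'}\ge0$ for every $k$-monotone $h$.

(b) Every graph satisfies $\kappa(\mathcal G)\le\ell(\mathcal G)$, with equality for a suitable choice of weights on its edges.

(c) Let $k\ge2$ and let $h$ be continuous on $[0,\infty)$. Then $h(L)\ge0$ on all weighted graphs with $\ell(\mathcal G)\le k$ if and only if $h$ is $k$-monotone. Hence $h(L)\ge0$ on all weighted graphs if and only if $h$ is CM.

*Proof.* See Supp. Sec. S1. ∎

The convexity criterion is therefore valid for all weightings of a graph exactly when the graph is a star or a triangle. The next corollary covers the search spaces of Oh et al. (2019), which are products of paths and complete graphs.

**Corollary 3.2.1.** If $\mathcal G$ is a Cartesian product of weighted trees and uniformly weighted complete graphs, then $\kappa(\mathcal G)=\mathrm{diam}(\mathcal G)$.

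*Proof.* A tree has $\ell=\mathrm{diam}$. A complete graph with $N$ vertices and weight $w$ has $\kappa=1$, since the off-diagonal entries of $h(L)$ equal $(h(0)-h(Nw))/N$, as Oh et al. (2021) observed. Diffusion kernels multiply under Cartesian products, so $\kappa$ is subadditive by Lemma 3.1(c). Diameters add, and Proposition 1 gives the lower bound. ∎

### 3.3 Arbitrary graphs

A graph of small diameter may contain a Hamiltonian path, and then Theorem 3.2 only gives $|\mathcal V|-1$. Our main result shows that long paths matter very little.

**Theorem 3.3 (Main theorem).**

(a) Let $M$ be a generalized Laplacian of any size, and let $x,y\ge0$ be unit vectors. For integers $d\ge1$ and $m\ge10^5d$,
$$y^T(I-M/m)_+^m\,x\ \ge\ 2^{-d}\,y^Te^{-M}x-4^{-d}.\tag{2}$$

(b) For the same $M,x,y$ and every $k$-monotone $h$,
$$y^Th(M)\,x\ \ge\ -4^{-\lfloor(k-1)/10^5\rfloor}\,h(0).$$
In particular, this bound holds for every entry of $h(L)$ on every weighted graph.

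(c) Every weighted graph satisfies
$$\mathrm{diam}(\mathcal G)\ \le\ \kappa(\mathcal G)\ \le\ 1+10^5\Big\lceil \mathrm{diam}(\mathcal G)\,\log_2\frac{e\Delta}{w_{\min}}\Big\rceil .$$

*Proof.* Here we derive (b) and (c) from (a). For the proof of (a), see Supp. Sec. S2.

For (b), put $m=k-1$ and $d=\lfloor m/10^5\rfloor$. If $d=0$, use $\|h(M)\|\le h(0)$. Otherwise, (2) applied to $msM$ gives $y^T(I-sM)_+^mx\ge-4^{-d}$ for all $s\ge0$. Integrate this against the measure in (1).

For (c), the lower bound is Proposition 1. Write $D=\mathrm{diam}(\mathcal G)$ and put
$$d=\lceil D\log_2(e\Delta/w_{\min})\rceil,\qquad m=10^5d,\qquad t_0=D/\Delta .$$
We have $e^{-tL}=e^{-t\Delta}e^{t(\Delta I-L)}$ and $\Delta I-L\ge0$. Keeping one shortest path in the exponential series gives, for vertices at distance $r\le D$,
$$p_{t_0}(v,v')\ge e^{-D}\frac{D^r}{r!}\Big(\frac{w_{\min}}{\Delta}\Big)^r\ge\Big(\frac{w_{\min}}{e\Delta}\Big)^D\ge2^{-d}.$$
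For $t\ge t_0$ the matrix $e^{-(t-t_0)L}$ is stochastic, so all entries of $e^{-tL}$ are at least $2^{-d}$ as well.

By Lemma 3.1 it suffices to show $(I-sL)_+^m\ge0$ for all $s>0$. If $s\le1/(2\Delta)$, then $I-sL$ is positive semidefinite and entrywise nonnegative, and the claim follows. If $s>1/(2\Delta)$, then $ms\ge t_0$, and (2) with $M=msL$ gives
$$[(I-sL)_+^m]_{v,v'}\ge2^{-d}p_{ms}(v,v')-4^{-d}\ge0.\qquad∎$$

Parts (b) and (c) can be improved only in their constants.

**Proposition 2.**

(a) For every $k\ge1$ there are an unweighted graph and a nonzero $k$-monotone $h$ such that an entry of $h(L)$ equals $-h(0)/(k\,4^{k+1})$.

(b) For all integers $H,s\ge1$ there is an unweighted graph with $\mathrm{diam}\le3H$, $\Delta\le e^{6s}$ and $\kappa\ge Hs/5$.

*Proof.* See Supp. Sec. S3. ∎

Consequently, for $D\ge3$ and $\Delta\ge2$, the largest monotonicity order among unweighted graphs with diameter at most $D$ and degrees at most $\Delta$ is $\Theta(D\log\Delta)$. For $\Delta<e^6$, the lower bound comes from a path.

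*Remark.* Part (b) of Theorem 3.3 cannot be obtained by approximating $h$ uniformly with CM functions. Every CM function $\phi$ that is continuous at $0$ satisfies $\phi(0)\phi(2)\ge\phi(1)^2$, whereas
$$(1-2/m)^m-(1-1/m)^{2m}\sim-e^{-2}/m .$$
So the uniform distance from $(1-\lambda/m)_+^m$ to the CM functions is at least of order $1/m$.

### 3.4 FM kernels in practice

**Corollary 3.3.1.** Let $f$ satisfy FM-P2 and FM-P3($k$). The FM kernel is positive definite. It has the similarity measure behavior if $k$ is at least $\ell(\mathcal G)$, or at least the upper bound in Theorem 3.3(c). On any graph, raising the distance from $\rho_1$ to $\rho_2$ raises the kernel by at most
$$4^{-\lfloor(k-1)/10^5\rfloor}\big(f(0,\rho_1)-f(0,\rho_2)\big).$$

*Proof.* Positive definiteness is Theorem 3.1 of Oh et al. (2021). For the rest, apply our Theorems 3.2 and 3.3 to $h_{\rho_1,\rho_2}$. ∎

**Existing kernels.** The family in Proposition 1 of Oh et al. (2021), which contains the kernel ModLap of their experiments, consists of mixtures of $(1+\beta\lambda+\alpha\rho^\gamma)^{-q}$. For $0<a_1\le a_2$, the difference
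$$(a_1+\beta\lambda)^{-q}-(a_2+\beta\lambda)^{-q}=q\int_{a_1}^{a_2}(a+\beta\lambda)^{-q-1}da$$
is CM. These kernels satisfy FM-P3($k$) for every $k$, so they do have the similarity measure behavior on every graph.

**Truncated kernels.** If $f$ satisfies FM-P2 and FM-P3($k$), then so does $(1-\lambda/\tau)_+^{k-1}f(\lambda,\rho)$. The new kernel uses only the eigenvalues below $\tau$. For $k\ge\kappa(\mathcal G)$, it keeps the similarity measure behavior for every cutoff $\tau>0$.

## 4 Related Work

Micchelli and Willoughby (1979, Corollary 3.1) proved that a continuous $g\ge0$ on $[0,\infty)$ preserves the $n\times n$ matrices that are both positive semidefinite and entrywise nonnegative if and only if its divided differences of orders $1,\dots,n-1$ are nonnegative. Applied to $2\Delta I-L$ and to truncated powers, this gives $\kappa(\mathcal G)\le|\mathcal V|-1$. It also suggests that no fixed order can serve all graphs. The sufficiency of CM functions is classical, since they give mixtures of diffusion kernels.

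Guillot et al. (2013) used that criterion to prove the conjecture of Johnson et al. (2011) that the critical exponent for powers of such matrices is $n-2$. Bharali and Holtz (2008) study entire functions that preserve nonnegative matrices. Xie (2026) determines critical exponents for totally nonnegative matrices. The thresholds in these works grow with the size of the matrix or of its blocks. To our knowledge, no threshold in terms of the diameter and no dimension-free bound like (2) was known.

Several of our tools come from elsewhere. Reading a divided difference from the corner of a tridiagonal matrix is standard in the works above. The proof of Theorem 3.2(a) is a last exit decomposition. It is closely related to path expansions of resolvents (Godsil, 1993; Giscard et al., 2013) and to representations of absorption times by sums of exponential variables (Miclo, 2010).

In the proof of (2), splitting off the common part of two positive operators is the idea behind zero-two laws (Ornstein and Sucheston, 1970; Foguel, 1976). Averaging over the order of the factors is the symmetrization of Minsky and Papert (1969). Writing a linear functional as a polar form at the zeros of a polynomial goes back to Grace and to Szegő (1922).

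## 5 Conclusion

Convexity does not guarantee the similarity measure behavior of FM kernels, and multiple monotonicity is the right replacement. Over all weightings of a graph, the required order is the length of a longest path. For unweighted graphs, it lies between the diameter and a constant multiple of $\mathrm{diam}\cdot\log\Delta$. On every graph, order $O(\log(1/\varepsilon))$ keeps all entries above $-\varepsilon h(0)$. The best exponential rate in Theorem 3.3(b) remains open.

---

# Supplementary Material

## S1 Graphs without long paths

In this section, we prove the three parts of Theorem 3.2.

*Proof of (a).* By Lemma 3.1 it suffices to show that $t^{-k}[e^{-tM}]_{v,v'}$ is CM. We prove this for all generalized Laplacians by induction on $k\ge0$.

If $v=v'$, the entry is CM by the spectral theorem, and so is its product with $t^{-k}$. If $v\ne v'$ and $k=0$, no path joins the two indices and the entry vanishes.

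Otherwise, let $M'$ be $M$ with row and column $v$ deleted. Let $z(t)$ be column $v$ of $e^{-tM}$ with entry $v$ deleted. Then
$$z'(t)=-M'z(t)+[e^{-tM}]_{v,v}\,w_{\cdot,v},\qquad z(0)=0 .$$
Solving this equation gives
$$t^{-k}[e^{-tM}]_{v,v'}=\sum_{u\ne v}w_{u,v}\int_0^1\sigma^{k-1}\,[e^{-(1-\sigma)tM}]_{v,v}\cdot(\sigma t)^{-(k-1)}[e^{-\sigma tM'}]_{u,v'}\,d\sigma .$$
If $w_{u,v}>0$, every path from $u$ to $v'$ in $M'$ has at most $k-1$ edges. By induction, each integrand is a product of CM functions of $t$. ∎

*Proof of (b).* The inequality follows from (a), and equality is trivial if $\ell=1$. If $\ell\ge2$, give weight 1 to the edges of a longest path and weight $\varepsilon$ to all other edges. As $\varepsilon\to0$, the Laplacian tends to that of the path, padded with zeros. Take $g$ from Proposition 1 with $k=\ell-1$ and $b=4$. Since $g$ is continuous, the entry of $g(L)$ between the ends of the path tends to $-1$. Thus $\kappa>\ell-1$ for small $\varepsilon$. ∎

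*Proof of (c).* Sufficiency follows from (a). For necessity, assume $h(L)\ge0$ on all weighted trees of diameter at most $k$. A single edge of weight $\lambda/2$ gives $h(0)\pm h(\lambda)\ge0$, so $h$ is bounded.

**Step 1: vertex masses.** Let $L$ be the Laplacian of such a tree with at least three vertices, and let $N=\mathrm{diag}(N_v)$ have positive diagonal. We claim that
$$h(N^{-1/2}LN^{-1/2})\ge0 .\tag{3}$$
By continuity we may take the $N_v$ rational. After scaling $L$ and $N$ by a common factor, they are integers.

Replace each leaf $v$ by $N_v$ copies that share its edge weight equally. Attach to each interior vertex $v$ a further $N_v-1$ leaves, by edges of weight $\omega$. The new tree has the same diameter. Its Laplacian is $L_\omega=L_0+\omega L_1$, where $L_1$ is the unweighted Laplacian of the attached edges. Each old vertex $v$ has become a cluster of $N_v$ vertices. Let the columns of $E\ge0$ be the normalized indicators of these clusters. Then $E^TL_0E=N^{-1/2}LN^{-1/2}$.

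Let $Q$ be an isometry onto $\ker L_1$. For nonreal $z$, the Schur complement formula gives
$$Q^T(zI-L_\omega)^{-1}Q\to(zI-Q^TL_0Q)^{-1}\qquad(\omega\to\infty).$$
So the spectral measures of unit vectors in $\ker L_1$ converge weakly. As $h$ is bounded and continuous, $Q^Th(L_\omega)Q\to h(Q^TL_0Q)$.

The range of $E$ is the subspace of $\ker L_1$ fixed by the permutations of the copies of each leaf. These permutations commute with $L_0$ and $L_1$, so the subspace is invariant under the compression of $L_0$ to $\ker L_1$. Hence
$$0\le E^Th(L_\omega)E\to h(E^TL_0E),$$
which proves (3).

**Step 2: prescribed spectra.** Let $1\le r\le k$ and $0<x_0<\dots<x_r$. There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,r$, with these eigenvalues and with $[J]_{i,i+1}<0$. To obtain it, apply the Lanczos process to $\mathrm{diag}(x_i)$ and the all-ones vector, and then change signs of basis vectors. The matrix $J^{-1}=\int_0^\infty e^{-tJ}dt$ has positive entries.

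For $\varepsilon>0$, put
$$J_\varepsilon=\begin{pmatrix}J&-\varepsilon e_1\\-\varepsilon e_1^T&\varepsilon^2[J^{-1}]_{1,1}\end{pmatrix},\qquad \psi=\begin{pmatrix}\varepsilon J^{-1}e_1\\1\end{pmatrix},\qquad\Psi=\mathrm{diag}(\psi).$$
Then $\psi>0$ and $J_\varepsilon\psi=0$. Therefore $\Psi J_\varepsilon\Psi$ is the Laplacian of a weighted path $0,\dots,r$ with one extra leaf at vertex 1. This tree has diameter $\max(r,2)\le k$.

By (3) with $N=\Psi^2$, we have $h(J_\varepsilon)\ge0$. Letting $\varepsilon\to0$ gives $h(J)\ge0$. Replacing $h$ by its interpolation polynomial at $x_0,\dots,x_r$ yields
$$0\le[h(J)]_{0,r}=h[x_0,\dots,x_r]\prod_{i<r}[J]_{i,i+1}.$$
Hence $(-1)^rh[x_0,\dots,x_r]\ge0$.

For $r=1$, the entry $[h(J)]_{0,0}\ge0$ is a convex combination of $h(x_0)$ and $h(x_1)$. Letting $x_1\to x_0$ gives $h(x_0)\ge0$. A node at $0$ is covered by continuity. So $h$ is $k$-monotone, and the last assertion of (c) follows from Bernstein's theorem. ∎

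## S2 Comparison with the diffusion kernel

In this section, we prove Theorem 3.3(a). Let $F(t)=y^Te^{-tM}x$. We first interpolate $F$ near $t=1$ by a nonnegative combination of products of affine functions, in which long products carry little weight. We then write the left side of (2) as a linear functional of $F$ that is positive on the short products. Throughout, $(j)_p=j(j-1)\cdots(j-p+1)$.

**Lemma S2.1.** Let $A,B\ge0$ be commuting matrices with $\|A\|\le1$ and $\|A-B\|\le\delta$. Let $x,y\ge0$ be unit vectors and let $n\ge1$. Then there are numbers $c_{p,q}\ge0$, for $p,q\ge0$ with $p+q\le n$, such that
$$y^TA^jB^{n-j}x=\sum_{p,q}c_{p,q}\frac{(j)_p(n-j)_q}{(n)_{p+q}}\qquad(j=0,\dots,n),\tag{4}$$
$$\sum_{p+q=r}c_{p,q}\le\binom nr(\sqrt2\,\delta)^r\qquad(r=0,\dots,n).\tag{5}$$

*Proof.* Define vectors $x_\sigma\ge0$ for words $\sigma$ in the letters $\mathsf a,\mathsf b,*$. The empty word gives $x$, and
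$$x_{\sigma*}=\min(Ax_\sigma,Bx_\sigma),\qquad x_{\sigma\mathsf a}=(Ax_\sigma-Bx_\sigma)_+,\qquad x_{\sigma\mathsf b}=(Bx_\sigma-Ax_\sigma)_+ ,$$
with coordinatewise operations. Then
$$Ax_\sigma=x_{\sigma*}+x_{\sigma\mathsf a},\qquad Bx_\sigma=x_{\sigma*}+x_{\sigma\mathsf b}.\tag{6}$$
Let $c_{p,q}$ be the sum of $y^Tx_\sigma$ over the words of length $n$ with $p$ letters $\mathsf a$ and $q$ letters $\mathsf b$.

Fix $S\subset\{1,\dots,n\}$ with $|S|=j$. Starting from $x$, apply $A$ at the steps in $S$ and $B$ at the other steps. The result is $A^jB^{n-j}x$. By (6), it is also the sum of $x_\sigma$ over the words of length $n$ whose letters $\mathsf a$ all lie in $S$ and whose letters $\mathsf b$ all lie outside $S$.

Now choose $S$ uniformly at random. A given word with counts $p,q$ occurs in this sum with probability $(j)_p(n-j)_q/(n)_{p+q}$. Averaging proves (4).

We have $0\le x_{\sigma*}\le Ax_\sigma$, and the vectors $x_{\sigma\mathsf a}$ and $x_{\sigma\mathsf b}$ have disjoint supports. Thus
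$$\|x_{\sigma*}\|\le\|x_\sigma\|,\qquad\|x_{\sigma\mathsf a}\|+\|x_{\sigma\mathsf b}\|\le\sqrt2\,\|(A-B)x_\sigma\|\le\sqrt2\,\delta\|x_\sigma\|.$$
If the $r$ positions of the letters other than $*$ are fixed, the norms $\|x_\sigma\|$ therefore sum to at most $(\sqrt2\delta)^r$. This proves (5). ∎

For an integer $m\ge2$, define the linear functional
$$R[G]=\frac{m!}{2\pi m^m}\int_{\mathbb R}\frac{e^{m(1+\mathrm iu)}}{(1+\mathrm iu)^{m+1}}\,G(1+\mathrm iu)\,du .\tag{7}$$
The Laplace inversion formula states that
$$\frac1{2\pi}\int_{\mathbb R}e^{b(1+\mathrm iu)}(1+\mathrm iu)^{-a-1}du=\frac{b_+^a}{a!}$$
for real $b$ and integers $a\ge1$. For functions of the variable $t$, it gives
$$R[e^{-\lambda t}]=(1-\lambda/m)_+^m,\qquad R[t^r]=\frac{(m)_r}{m^r}\quad(0\le r<m).\tag{8}$$

**Lemma S2.2.** For $1\le r<m$ there are real numbers $\xi_1,\dots,\xi_r$ with
$$|\xi_i-1|\le2\sqrt{r/m}+r/m$$
such that, for all affine functions $a_1,\dots,a_r$,
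$$R[a_1\cdots a_r]=\frac1{r!}\sum_{\omega\in S_r}\prod_{i=1}^ra_i(\xi_{\omega(i)}).\tag{9}$$

*Proof.* Let $m\xi_1,\dots,m\xi_r$ be the zeros of the monic Laguerre polynomial
$$(-1)^rr!\,L_r^{(m-r)}(z)=\sum_{i=0}^r(-1)^i\binom ri(m)_i\,z^{r-i}.$$
By the three-term recurrence (Szegő, 1975, Sec. 5.1), they are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $m-r+1+2i$ for $0\le i<r$, and its off-diagonal entries are $\sqrt{i(i+m-r)}$ for $1\le i<r$. So the zeros are real, and Gershgorin's theorem gives $|m\xi_i-m|\le r+2\sqrt{rm}$.

Both sides of (9) are multilinear and symmetric in $a_1,\dots,a_r$. It is enough to take $i$ of the functions equal to $t$ and the others equal to 1. The right side is then the $i$-th elementary symmetric function of $\xi_1,\dots,\xi_r$, divided by $\binom ri$. By Vieta's formulas this equals $(m)_i/m^i=R[t^i]$. ∎

*Proof of Theorem 3.3(a).* By the spectral theorem and the Cauchy–Schwarz inequality,
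$$F(t)=\sum_i\gamma_ie^{-\lambda_it},\qquad\lambda_i\ge0,\qquad\sum_i|\gamma_i|\le1 .$$
By (8), the claim (2) reads $R[F]\ge2^{-d}F(1)-4^{-d}$.

**Step 1: interpolation.** Put
$$n=4d,\qquad\eta=\tfrac1{39},\qquad A=e^{-(1+\eta)M/n},\qquad B=e^{-(1-\eta)M/n}.$$
These are commuting, entrywise nonnegative contractions, and
$$\|A-B\|\le\sup_{\lambda\ge0}2\eta\lambda e^{-(1-\eta)\lambda}=\frac{2\eta}{e(1-\eta)}=\frac1{19e}=:\delta .$$
Take $c_{p,q}$ from Lemma S2.1 and define
$$j(t)=2d+\frac{2d(t-1)}{\eta},\qquad P_{p,q}(t)=\frac{(j(t))_p\,(n-j(t))_q}{(n)_{p+q}},\qquad P=\sum_{p,q}c_{p,q}P_{p,q}.$$
Let $t_0,\dots,t_n\in[1-\eta,1+\eta]$ be given by $j(t_i)=i$. Then $A^iB^{n-i}=e^{-t_iM}$. By (4), $P$ is the polynomial of degree at most $n$ that interpolates $F$ at these nodes. Since $t_{2d}=1$, we have $P(1)=F(1)$.

With $r=p+q$, the polynomial $(n)_rP_{p,q}$ is a product of $r$ affine factors. Each has the form $j(t)-i$ or $n-j(t)-i$ with $0\le i<r$.

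**Step 2: terms with $r\le d$.** Since $m\ge10^5d$, the points of Lemma S2.2 satisfy
$$|\xi-1|\le2\sqrt{10^{-5}}+10^{-5}<0.0064<\eta/4 .$$
Hence $j(\xi)$ and $n-j(\xi)$ are within $d/2$ of $2d$. Each affine factor has the value $2d-i>d$ at $t=1$, so at every $\xi$ it has at least half of that value. By (9),
$$R[P_{p,q}]\ge2^{-d}P_{p,q}(1).\tag{10}$$
This also holds for $r=0$, because $R[1]=1$.

**Step 3: terms with $d<r\le n$.** Now
$$|\xi-1|\le4\sqrt{10^{-5}}+4\cdot10^{-5}<0.0128<\eta/2 ,$$
so $j(\xi)$ and $n-j(\xi)$ lie in $[d,3d]$. Since $0\le i<4d$, each affine factor has absolute value at most $3d$ at every $\xi$, and also at $t=1$. By (9), both $|R[P_{p,q}]|$ and $|P_{p,q}(1)|$ are at most $(3d)^r/(n)_r$.

By (5) and $r!\ge(r/e)^r\ge(d/e)^r$, each of the sums
$$\sum_{p+q>d}c_{p,q}|R[P_{p,q}]|\qquad\text{and}\qquad\sum_{p+q>d}c_{p,q}|P_{p,q}(1)|$$
is at most
$$\sum_{r>d}\frac{(3\sqrt2\,\delta d)^r}{r!}\le\sum_{r>d}\Big(\frac{3\sqrt2}{19}\Big)^r\le\sum_{r>d}4^{-r}=\frac{4^{-d}}3 .$$
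Together with (10) and $P(1)=F(1)$, this gives
$$R[P]\ge2^{-d}\Big(F(1)-\frac{4^{-d}}3\Big)-\frac{4^{-d}}3\ge2^{-d}F(1)-\frac{4^{-d}}2 .\tag{11}$$

**Step 4: the interpolation error.** On the half-plane $\operatorname{Re}z\ge1-\eta$,
$$\frac{|F^{(n+1)}(z)|}{(n+1)!}\le\sup_{\lambda\ge0}\frac{\lambda^{n+1}e^{-(1-\eta)\lambda}}{(n+1)!}\le(1-\eta)^{-n-1}.$$
Let $z=1+\mathrm iu$. The error formula is
$$F(z)-P(z)=F[t_0,\dots,t_n,z]\prod_{i=0}^n(z-t_i).$$
By the Hermite–Genocchi formula, the divided difference is an average of $F^{(n+1)}/(n+1)!$ over the convex hull of its nodes. That hull lies in the half-plane. By Bernoulli's inequality,
$$|z-t_i|^2\le\eta^2+u^2\le\eta^2(1+u^2)^{1/\eta^2}.$$
Moreover, $\eta/(1-\eta)=1/38$ and $(n+1)/\eta^2\le7605\,d\le m/2$. Therefore
$$|F(1+\mathrm iu)-P(1+\mathrm iu)|\le38^{-n-1}(1+u^2)^{m/4}.$$
Insert this into (7). Using $m!\le e\sqrt m\,(m/e)^m$ and $(1+u^2)^{m/4}\ge1+mu^2/4$, we obtain
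$$|R[F]-R[P]|\le38^{-n-1}\,\frac{e\sqrt m}{2\pi}\int_{\mathbb R}\frac{du}{1+mu^2/4}=e\cdot38^{-4d-1}\le\frac{4^{-d}}2 .$$
Combining this with (11) proves (2). ∎

## S3 Examples attaining the bounds

In this section, we prove Proposition 2.

*Proof of (a).* Apply Proposition 1 with $b=4$ to the ends of the unweighted path with $k+2$ vertices. The entry is $-1$, and $g(0)=k\,4^{k+1}$. ∎

*Proof of (b).* Put $m=Hs$, $b=e^5$ and $N=\lceil2sb^s\rceil$. Start with a path $v_0,\dots,v_m$. For $i=1,\dots,H$, add a hub $z_i$ adjacent to $v_{(i-1)s+1},\dots,v_{is}$ and to $N$ new leaves.

The maximum degree is $N+s\le e^{6s}$. Consecutive hubs are at distance at most 3. Every vertex is within distance 1 of a hub, except $v_0$, which is within distance 2. So the diameter is at most $3H$.

We first bound $p_t(v_0,v_m)$ from above. Define $\phi(v_j)=b^j$ and $\phi(z_i)=b^{(i-1)s}$, and let $\phi$ equal $\phi(z_i)/2$ on the leaves of $z_i$. Consider
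$$(-L\phi)(u)=\sum_{u'\sim u}\big(\phi(u')-\phi(u)\big).$$

- At a path vertex, it is at most $(b-1)\phi(u)$, because only the next path vertex has a larger value.
- At a leaf of a hub, it equals $\phi(u)$.
- At a hub, it is at most $(sb^s-N/2)\phi(u)\le0$.

Thus $-L\phi\le b\phi$. Since $e^{-tL}\ge0$, the vector $e^{-bt}e^{-tL}\phi$ is nonincreasing in $t$. Evaluating at $v_0$ gives $p_t(v_0,v_m)\,b^m\le e^{bt}$, and so
$$p_{m/b}(v_0,v_m)\le e^{-4m}.$$

Next we bound it from below. The path vertices have degree at most 3. On these vertices, $\Delta I-L\ge0$ dominates $(\Delta-3)I+T$, where $T$ is the forward shift along the path. Comparing exponential series gives $p_t(v_0,v_m)\ge e^{-3t}t^m/m!$, and so
$$p_m(v_0,v_m)\ge e^{-3m}.$$

By Lemma 3.1, $t^{-\kappa}p_t(v_0,v_m)$ is CM, and hence nonincreasing. Comparing the times $m/b$ and $m$ yields $e^{-3m}\le e^{5\kappa}e^{-4m}$. That is, $\kappa\ge Hs/5$. ∎
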